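# One poison sample in an unused direction can break a ReLU network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poison sample orthogonal to all clean data changes no clean prediction of a regularized linear model. We ask how much damage the same sample can do to a ReLU network. For optimal networks with small weight decay, we answer this up to logarithmic factors at every depth $k\ge2$. With $n$ clean samples and one orthogonal poison sample of small length $r$, the worst-case clean error is $\tilde\Theta(\min\{1,1/(rn)\})$. In particular, one sample of length $\Theta(1/n)$ can raise the error from almost $0$ to almost $1$. The poison acts through the regularizer: it can force a network of any depth to compute an almost convex function.

## I. Introduction

Peinemann, Arnold, Berndt, Eisenbarth and Mohammadi [1] show that one poison sample can plant a backdoor in linear models and ReLU networks. For linear models they also prove *functional equivalence*: if the sample points in a direction that clean data never use, the poisoned and clean models agree on all clean inputs. This holds for every poison length and every regularization strength.

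It is tempting to expect an approximate version for ReLU networks. A wide network can fit the poison with one extra neuron per layer, and these neurons remain silent on all clean inputs. But the optimal network need not do this. We therefore ask: *how much clean accuracy can one poison sample in an unused direction cost a ReLU network?*

It can cost nearly all of it, and the dangerous samples are the short ones.

*Scope.* As in the equivalence theorem of [1], we study global minimizers of the regularized hinge loss. We assume that regularization is weak enough for the poison to be fitted. We do not analyze gradient descent or report experiments. Constants depend on the depth and on the norm of a network that solves the clean task, but not on the dimension or width.

### A. Main contributions

- **Failure of functional equivalence.** At every depth, one orthogonal poison sample of length $r$ can cause clean error $\Omega(\min\{1,1/(rn)\})$ on a task that is otherwise learned with error $\tilde O(1/n)$ (Theorem 3).
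- **A matching risk bound.** The error is always $\tilde O((1+1/r)/n)$ (Theorem 4). Bounds based on the product of layer norms give only $1/(r^2n)$.
- **Forced convexity.** On data with a constant feature and a centered negative class, a short poison makes the trained function almost convex (Theorem 2).
- **A decoupling inequality.** In a deep network, the costs of fitting the poison and the negative class add exactly, with a quadratic penalty for any overlap (Theorem 1). Both risk bounds follow from this.

## II. Preliminaries

**Notation.** A bias-free network $\Theta=(M_1,\dots,M_k)$ of depth $k\ge2$ computes
$$a_0(x)=x,\qquad a_\ell(x)=\rho(M_\ell a_{\ell-1}(x)),\qquad f_\Theta(x)=M_ka_{k-1}(x)\in\mathbb R,$$
where $\rho$ is the ReLU. It predicts $+1$ when $f_\Theta(x)\ge0$, and $\operatorname{err}$ denotes its error probability on clean data.

Norms are Euclidean or Frobenius. The *cost* of $\Theta$ is $\|\Theta\|^2=\sum_\ell\|M_\ell\|^2$. Placing two networks side by side adds their outputs and their costs. Absolute values and inequalities of vectors and matrices are entrywise.

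**Definition 1 (Clean task).** Fix a unit vector $u$, the unused direction, and $B\ge1$. A distribution $\mu_{\rm cl}$ on $\{x\in u^\perp:\|x\|\le1\}\times\{\pm1\}$ is *$B$-realizable* if some depth-$k$ network $f^*$ of cost at most $B^2$ has $yf^*(x)\ge1$ almost surely.

All clean distributions below are $B$-realizable. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $k$ and $B$.

**Threat model.** The learner draws $n$ independent clean samples. The attacker knows $u$, sees no data, and adds
$$x_p=ru,\qquad y_p=+1.$$
On a training set $D$, the learner returns any global minimizer of
$$\tfrac12\|\Theta\|^2+C\sum_{(x,y)\in D}\max\{0,1-yf_\Theta(x)\}.$$
We call the result $f_{\rm poi}$ with the poison and $f_{\rm cl}$ without it. Hidden widths are at least $|D|(|D|+1)$. By Jacot et al. [2], a minimizer is then optimal among networks of all widths.

Throughout, we put $\sigma=r^{-1/k}$ and assume
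$$C>\tfrac12(k\sigma^2+B^2).\tag{1}$$

**Lemma 1.** Both $f_{\rm poi}$ and $f_{\rm cl}$ have minimum cost among networks with $yf(x)\ge1$ on their training sets. Their costs are at most $k\sigma^2+B^2$ and $B^2$, respectively.

Condition (1) is nearly necessary for this. Giving the poison margin one costs at least $k\sigma^2$, so no minimizer does so when $C<\frac12(k\sigma^2-B^2)$. For $r\asymp1/n$, condition (1) asks for $C\gtrsim n^{2/k}$.

## III. Overview

Consider depth two first. Write the network on clean inputs as $\sum_j\pm\rho(v_j^Tx)$, and let $A_\pm$ be the sum of $\|v_j\|$ over the neurons of each sign. Without the poison, the least cost is $2(A_++A_-)$. With it, the least cost is
$$2\Big(\sqrt{A_+^2+r^{-2}}+A_-\Big)\approx \frac2r+rA_+^2+2A_- \tag{2}$$
(see Appendix E). The poison has already paid for large positive output weights, so positive neurons become almost free. Their sum is convex. The learner therefore prefers memorizing samples with a convex function to paying for a nonconvex rule that generalizes. Memorizing $n$ samples can take as little as $A_+\asymp\sqrt n$, which suggests a threshold at $r\asymp1/n$.

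In a deep network, clean signals can enter and leave the poison's neurons at every layer, and we have no analogue of (2). Section IV replaces it with an inequality and derives convexity. Section V gives the risk bounds. Full proofs are in the appendix.

### A. Related work

**Backdoors in unused directions.** Manoj and Blum [3] and Wang et al. [4] use unused or low-variance directions to obtain backdoors with little clean error. Zhang et al. [5] identify orthogonality between the two tasks as a feature of successful backdoors. The general risk bound in [1], adapted from [4], compares the poisoned model's clean risk with its risk on the poisoned distribution. Our lower bound is consistent with it, since both risks can be large.

**Harmful poisons.** Hoang [6] steers a linear model with one sample, using knowledge of the training data. Li et al. [7] degrade ReLU networks empirically, with full knowledge of the model and data. Our sample is independent of the data and harmless to regularized linear models.

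**Neuron sharing.** The mechanism behind (2) is known from multi-task learning. Weight decay makes different outputs share neurons (Shenouda et al. [8]). Large weights for other tasks turn an $\ell_1$ penalty into an approximately quadratic one (Lippl and Lindsey [9]; Nakhleh et al. [10]). Those approximations concern shallow networks with several outputs. We show that one input can make the discount one-sided, control this effect at every depth, and determine its cost in risk.

## IV. One-poison attack in an unused direction

### A. The cost of sharing neurons with the poison

Call $\Theta$ *admissible* if $f_\Theta(u)\ge\sigma^k$ and $\|\Theta\|^2\le k\sigma^2+B^2$. By Lemma 1, the poisoned network is admissible.

**Definition 2 (Poison path and overlap).** For admissible $\Theta$, put $p_0=u$, $p_k=1$, and $p_\ell=a_\ell(u)/\|a_\ell(u)\|$ for $1\le\ell<k$. Write
$$M_\ell=s_\ell\,p_\ell p_{\ell-1}^T+F_\ell,\qquad s_\ell=p_\ell^TM_\ell p_{\ell-1}.$$
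The rank-one terms form the *poison path*. For neuron $j$ of hidden layer $\ell$, let
$$w_{\ell j}=\big(\|\text{row $j$ of }F_\ell\|^2+\|\text{column $j$ of }F_{\ell+1}\|^2\big)^{1/2}.$$
The *overlap* is $\kappa=\sum_{\ell=1}^{k-1}p_\ell^Tw_\ell$.

For a subset $S$ of the unit ball of $u^\perp$, let $N(S)$ be the infimum cost of a depth-$k$ network that is at most $-1$ on $S$.

**Theorem 1 (Decoupling).** There is $\sigma_0=\sigma_0(k,B)\ge B$ such that, for $\sigma\ge\sigma_0$, every admissible $\Theta$ with $f_\Theta\le-1$ on $S$ satisfies
$$\|\Theta\|^2\ \ge\ k\sigma^2+N(S)+\frac{\kappa^2}{16k}.$$

**Proof overview.** A negative input can barely activate the poison path, which would amplify its signal into a positive output. We delete the path and shrink the neurons that it used. This saves cost $\Omega(\kappa^2)$. Restoring the margin on $S$ takes only an $O(\sigma^{-1/2})$ fraction of the saving.

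### B. The poisoned network is almost convex

Fix a unit vector $e_0\perp u$. We consider inputs with a constant feature, the usual substitute for a bias:
$$X=\{\tfrac45e_0+\tfrac35z:\ z\perp e_0,u,\ \|z\|\le1\}.$$

**Definition 3.** A clean training set in $X$ is *centered* if $\frac45e_0$ lies in the convex hull of its negative inputs. It has a *convex fit of size $P$* if some
$$h(x)=\sum_j\rho(v_j^Tx),\qquad v_j\perp u,\qquad\sum_j\|v_j\|\le P,$$
vanishes on its negative inputs and is at least $2$ on its positive inputs.

Convex fits exist for arbitrary labels when the $z_i$ are distinct unit vectors. If their mutual distances are at least $\gamma$, use the neuron
$$4\gamma^{-2}\rho(z_i^Tz-1+\gamma^2/2)\tag{3}$$
for each positive sample. The constant feature supplies the offset, and $P\le9n/\gamma^2$.

**Theorem 2 (Forced convexity).** Suppose the clean training set is centered and has a convex fit of size $P$. If $\sigma\ge\sigma_0$ and $rP^2\le1$, then every convex combination of points $x_i\in X$ satisfies
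$$f_{\rm poi}\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_if_{\rm poi}(x_i)+O(P\sqrt r).$$
Thus $f_{\rm poi}$ is uniformly within $O(P\sqrt r)$ of its convex envelope on $X$.

**Proof overview.** The cheapest way to fit the negative class is the constant $-1$. The poison path can carry the convex fit at extra cost $P^2\sigma^{2-2k}$. By Theorem 1, this tiny budget must cover all overlap. It must also cover all first-layer dependence on $z$. These two constraints bound the violation of Jensen's inequality.

### C. Special case: poison samples of unit length

Normalizing inputs defeats a single short poison. At depth two, three unit vectors achieve the same effect.

**Proposition 1.** Let $k=2$. Let $u,u'$ be orthonormal unused directions, with $X$ and the convex fit taken orthogonal to both. For $0<r<1$ and $C>B^2+5/r$, Theorem 2 and Theorem 3 below also hold for the three poison samples
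$$(u,-1),\qquad(\sqrt{1-r^2}\,u\pm ru',\,+1).$$

## V. Statistical risk on clean data

### A. Lower bound

Let $u,e_0,e_1,\dots,e_{m+1}$ be orthonormal. Define $\mu_{\pi,m}$ on unit vectors $x=\frac45e_0+\frac35z$ as follows:

- With probability $\pi$, the label is $+1$ and $z$ is uniform on $\{e_2,\dots,e_{m+1}\}$.
- Otherwise, the label is $-1$ and $z$ is uniform on $\{e_1,-e_1\}$.

The function $\frac54\rho(e_0^Tx)-\frac{10}3|e_1^Tx|$ has margin one. Its two terms have depth-$k$ realizations of costs $k(5/4)^{2/k}$ and $k(20/3)^{2/k}$. Hence $\mu_{\pi,m}$ is $\sqrt{8k}$-realizable for all $\pi$ and $m$.

**Theorem 3.** Let $B\ge\sqrt{8k}$. There are $c,K>0$, depending only on $k$ and $B$, with the following properties.

1. Let $\pi,\varepsilon\in(0,1)$, $m\ge Kn/\varepsilon^2$ and $r\le c/n$. On $\mu_{\pi,m}$, with probability at least $1-2e^{-(1-\pi)n/2}$,
$$\operatorname{err}(f_{\rm poi})\ge(1-\varepsilon)\pi.$$
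2. Let $n\ge10$, $m\ge4Kn$ and $r\le c$. For a suitable $\pi$, with probability at least $3/4$,
$$\operatorname{err}(f_{\rm poi})\ge\min\Big\{\frac14,\frac{c}{16rn}\Big\}.$$

With balanced classes, part 1 gives essentially chance accuracy. With $\pi$ near one, almost every prediction is wrong.

**Proof overview.** The midpoint of the two negative inputs is $\frac45e_0$, so Theorem 2 makes the network negative there. Its value at a typical positive test input is almost the same. A poison labeled $+1$ thus makes the network predict $-1$ on nearly all clean inputs.

Shorter poisons do damage even in fixed dimension.

**Corollary 1.** There is a $\sqrt{11k}$-realizable distribution in $\mathbb R^5$ with the following property. If $r\le n^{-12}$, then with probability tending to one, $f_{\rm cl}$ has expected hinge loss $o(1)$ and $f_{\rm poi}$ has expected hinge loss at least $1-o(1)$.

### B. Upper bound

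**Theorem 4.** For every $B$-realizable distribution, $r>0$ and $n\ge2$, with probability at least $1-\delta$,
$$\operatorname{err}(f_{\rm cl})\lesssim\frac{\log^3n+\log(1/\delta)}n,\qquad
\operatorname{err}(f_{\rm poi})\lesssim\frac{(1+1/r)\log^3n+\log(1/\delta)}n.$$
Moreover, there is $\alpha\lesssim1+r^{-1/2}$, depending only on $k,B,r$, such that $f_{\rm poi}(x+\alpha x_p)>0$ for every clean input $x$.

The poison therefore always plants a backdoor, with a patch of length $O(r+\sqrt r)$. The clean error vanishes when $r\gg(\log^3n)/n$, and it can be almost one when $r\le c/n$.

**Proof overview.** The poisoned network has Lipschitz constant at least $1/r$. We show that its path norm on clean inputs is nevertheless $O(1+r^{-1/2})$. At depth three or more, every realizable positive class can be covered by a bounded number of bump functions. The poison path carries them at extra cost $O(\sigma^{2-k})$. Theorem 1 turns this into a bound on the overlap, which controls the path norm.

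## VI. Conclusion

Orthogonality to the clean data protects a linear model completely. For optimal ReLU networks, its worst-case protection ends at poison length about $1/n$, at every fixed depth. Two questions remain. Our constant in Theorem 4 grows exponentially in a power of $B$ for $k\ge3$, and we do not know the optimal dependence. We also do not know when gradient descent reaches the harmful minimizers.

## Appendix

### A. Proof of Lemma 1

Projecting first-layer rows onto $u^\perp$ preserves clean outputs, does not increase cost, and makes the output at $u$ zero. We assume this has been done for $f^*$. The chain $\sigma^k\rho(u^Tx)$ costs $k\sigma^2$. Adding it to $f^*$ gives margin one on all samples, so the infimum cost $V$ of margin-one networks is at most $k\sigma^2+B^2<2C$.

Suppose $\Theta$ has largest hinge loss $\xi>0$. If $\xi\ge1$, its objective exceeds $V/2$. Otherwise $(1-\xi)^{-1/k}\Theta$ has margin one, so $\|\Theta\|^2\ge(1-\xi)V$. The objective is then at least $(1-\xi)V/2+C\xi>V/2$. Hence every minimizer has margin one and cost $V$. The clean case is identical. ∎

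### B. Proof of Theorem 1

**Basic facts.** Let $\Theta$ be admissible and $\sigma\ge B$. Since $\rho(z)^Tz=\|\rho(z)\|^2$, we have $s_\ell=\|a_\ell(u)\|/\|a_{\ell-1}(u)\|$ for $\ell<k$. Thus $\prod_\ell s_\ell=f_\Theta(u)\ge\sigma^k$. With $F=(F_1,\dots,F_k)$, orthogonality and AM–GM give
$$\|\Theta\|^2=\sum_\ell s_\ell^2+\|F\|^2\ge k\sigma^2+\|F\|^2.\tag{4}$$
Consequently $\|F\|\le B$, $\|w_\ell\|\le B$, $\kappa\le kB$ and $s_\ell\le\|M_\ell\|\lesssim\sigma$. The product bound then gives $s_\ell\asymp\sigma$.

For $1\le\ell<k$, we have $p_\ell\ge0$. The definition of $w_\ell$ gives
$$|F_\ell||z|\le\|z\|\,w_\ell,\qquad\|F_{\ell+1}z\|\le w_\ell^T|z|.\tag{5}$$

For $x\perp u$, write $a_\ell=a_\ell(x)=\tau_\ell p_\ell+q_\ell$ with $q_\ell\perp p_\ell$. Then $\tau_0=0$, $q_0=x$ and $\tau_\ell\ge0$. The vector $\rho(M_\ell\tau_{\ell-1}p_{\ell-1})$ is a multiple of $p_\ell$, and $M_\ell q_{\ell-1}=F_\ell q_{\ell-1}$. Since $\rho$ is 1-Lipschitz,
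$$\|q_\ell\|\le\|F_\ell q_{\ell-1}\|,\qquad f_\Theta(x)=s_k\tau_{k-1}+F_kq_{k-1}.\tag{6}$$

**Step 1: negative inputs avoid the path.** Fix $x\in S$ and put $t=s_k\tau_{k-1}$. By (6), $\|q_\ell\|\le B^\ell$ and $0\le t\le B^k$. For $1\le\ell<k$, (5) gives
$$\tau_\ell\ge p_\ell^TM_\ell a_{\ell-1}\ge s_\ell\tau_{\ell-1}-B^k\kappa.$$
Downward induction from $\tau_{k-1}=t/s_k$ yields
$$\tau_\ell\lesssim(\kappa+t)/\sigma,\qquad s_\ell\tau_{\ell-1}\lesssim\kappa+t/\sigma\qquad(1\le\ell<k).\tag{7}$$

**Step 2: shrinking shared neurons.** Put $T=\sqrt\sigma\,\kappa$. For each hidden neuron let
$$\theta_{\ell j}=\min\{1,Tp_{\ell j}/w_{\ell j}\},$$
with $\theta_{\ell j}=0$ if $w_{\ell j}=0$. Define
$$Q=\sum_{\ell,j}\theta_{\ell j}w_{\ell j}^2\le2B^2,\qquad\kappa'=\sum_{\theta_{\ell j}<1}p_{\ell j}w_{\ell j}\le\kappa.$$
Then $T\kappa'\le Q$. Cauchy–Schwarz over the neurons with $\theta_{\ell j}=1$ gives $\kappa-\kappa'\le\sqrt{kQ}$. One of $\kappa'$ and $\kappa-\kappa'$ is at least $\kappa/2$. Hence
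$$Q\ge\kappa^2/(4k),\qquad\kappa\kappa'\le Q/\sqrt\sigma.\tag{8}$$

Let $\Lambda_\ell=\operatorname{diag}(1-\theta_{\ell j})$, with $\Lambda_0=I$ and $\Lambda_k=1$. Define a network $G$ by $G_\ell=\Lambda_\ell^{1/2}F_\ell\Lambda_{\ell-1}^{1/2}$. Applying $1-(1-\theta)(1-\theta')\ge(\theta+\theta')/2$ to each weight gives
$$\|G\|^2\le\|F\|^2-Q/2.\tag{9}$$

**Step 3: the margin nearly survives.** By homogeneity, $f_G(x)=F_kb_{k-1}$, where $b_0=x$ and $b_\ell=\Lambda_\ell\rho(F_\ell b_{\ell-1})$. Since $a_\ell=\rho(s_\ell\tau_{\ell-1}p_\ell+F_\ell a_{\ell-1})$,
$$|a_\ell-b_\ell|\le(I-\Lambda_\ell)a_\ell+s_\ell\tau_{\ell-1}\Lambda_\ell p_\ell+|F_\ell(a_{\ell-1}-b_{\ell-1})|.$$
Put $E_\ell=w_\ell^T|a_\ell-b_\ell|$ and $E_0=0$. Using $\theta_{\ell j}w_{\ell j}\le Tp_{\ell j}$ and (5), we obtain
$$E_\ell\le T\tau_\ell+s_\ell\tau_{\ell-1}\kappa'+BE_{\ell-1}.$$
By (7), (8) and $\kappa\lesssim1$, the first two terms are $O((Q+t)/\sqrt\sigma)$. Thus $E_{k-1}\le K_1(Q+t)/\sqrt\sigma$ for some $K_1=K_1(k,B)\ge1$.

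Take $\sigma_0=(8K_1B^2)^2$ and put $\zeta=K_1Q/\sqrt\sigma\le1/4$. Since $f_\Theta(x)=t+F_ka_{k-1}$,
$$f_G(x)\le f_\Theta(x)-t+E_{k-1}\le-1+\zeta.$$
Neither $G$ nor $\zeta$ depends on $x$. Rescaling $G$ by $(1-\zeta)^{-1/k}$ and using (9) gives
$$N(S)\le(1+2\zeta)\|G\|^2\le\|F\|^2-Q/2+2\zeta B^2\le\|F\|^2-Q/4.$$
Combine this with (4) and (8). ∎

### C. Three auxiliary lemmas

Let $\nu_1$ list the norms of the rows of $M_1$ after projection onto $u^\perp$. Put $\nu_\ell=|M_\ell|\nu_{\ell-1}$. The *clean path norm* is $\Gamma=\nu_k\le\prod_\ell\|M_\ell\|$. For all $x$ and all $z\perp u$,
$$|f_\Theta(x+z)-f_\Theta(x)|\le|M_k|\cdots|M_2|\,|M_1z|\le\Gamma\|z\|.\tag{10}$$

**Lemma 2.** If $\Theta$ is admissible and $\sigma\ge B$, then $\Gamma\lesssim1+\kappa\sigma^{k-1}$.

*Proof.* We have $\nu_1\le w_1$. For $2\le\ell<k$, (5) gives
$$\nu_\ell\le s_\ell(p_{\ell-1}^T\nu_{\ell-1})p_\ell+\|\nu_{\ell-1}\|w_\ell.$$
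By induction, $p_\ell^T\nu_\ell\lesssim\kappa\sigma^{\ell-1}$ and $\|\nu_\ell\|\lesssim1+\kappa\sigma^{\ell-1}$. Finally, $\Gamma\le s_kp_{k-1}^T\nu_{k-1}+B\|\nu_{k-1}\|$. ∎

**Lemma 3.** Let $\Theta$ be admissible and $\sigma\ge B$. If $x=\sum_i\lambda_ix_i$ is a convex combination with $\|M_1(x-x_i)\|\le\epsilon$ for all $i$, then
$$f_\Theta(x)-\sum_i\lambda_if_\Theta(x_i)\lesssim\epsilon(1+\kappa\sigma^{k-2}).$$

*Proof.* Put $\Delta^i_\ell=a_\ell(x)-a_\ell(x_i)$ and $\bar\Delta_\ell=\sum_i\lambda_i\Delta^i_\ell$. For $\ell\ge1$, these have norm $O(\epsilon\sigma^{\ell-1})$. We must bound
$$s_kp_{k-1}^T\bar\Delta_{k-1}+F_k\bar\Delta_{k-1}.$$

For the first term, convexity and subadditivity of $\rho$ give $\bar\Delta_\ell\le\rho(M_\ell\bar\Delta_{\ell-1})$. Since $\bar\Delta_0=0$, we have $\bar\Delta_1\le0$. For $2\le\ell<k$, (5) gives
$$\rho(p_\ell^T\bar\Delta_\ell)\le s_\ell\,\rho(p_{\ell-1}^T\bar\Delta_{\ell-1})+\kappa\|\bar\Delta_{\ell-1}\|.$$
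Hence $\rho(p_\ell^T\bar\Delta_\ell)\lesssim\kappa\epsilon\sigma^{\ell-2}$, and the first term is at most $O(\kappa\epsilon\sigma^{k-2})$.

For the second term, $w_1^T|\Delta_1^i|\le B\epsilon$. For $2\le\ell<k$, the inequality $|\Delta_\ell^i|\le|M_\ell\Delta^i_{\ell-1}|$ and (5) give
$$w_\ell^T|\Delta^i_\ell|\le\kappa s_\ell\|\Delta^i_{\ell-1}\|+B\,w_{\ell-1}^T|\Delta^i_{\ell-1}|.$$
Therefore $|F_k\Delta^i_{k-1}|\le w_{k-1}^T|\Delta^i_{k-1}|\lesssim\epsilon(1+\kappa\sigma^{k-2})$. ∎

**Lemma 4.** In each case below, some depth-$k$ network equals $h$ on $u^\perp$, equals $\sigma^k$ at $u$, and has cost at most $k\sigma^2+\eta$.

(a) $h(x)=\sum_j\rho(v_j^Tx)$ with $v_j\perp u$ and $\sum_j\|v_j\|\le P$. Here $\eta=P^2\sigma^{2-2k}$.

(b) $k\ge3$ and $h(x)=\mathbf 1^T\rho(U\rho(Vx))$, where $U$ has $J$ rows and $Vu=0$. Here $\eta=\sigma^{2-k}(\|V\|^2+J\|U\|^2)$.

*Proof.* If $h=0$, use the chain $\sigma^k\rho(u^Tx)$.

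For (a), discard zero $v_j$ and put $\omega_j=(\|v_j\|/\sum_i\|v_i\|)^{1/2}$. Take first-layer rows $\sigma\omega_ju+\sigma^{1-k}v_j/\omega_j$ and second layer $\sigma\omega^T$.

For (b), put $\beta=\sigma^{1-k/2}$ and take
$$M_1=\begin{pmatrix}\sigma u^T\\ \beta V\end{pmatrix},\qquad M_2=\begin{pmatrix}\sigma\mathbf 1/\sqrt J&\ \beta\sqrt J\,U\end{pmatrix},\qquad M_3=\sigma\mathbf 1^T/\sqrt J.$$

In both cases, every remaining layer is the scalar $\sigma$. Substitution gives the stated values and costs. ∎

### D. Proof of Theorem 2

Let $S$ be the set of negative training inputs. The chain $-\frac54\rho(e_0^Tx)$ equals $-1$ on $X$, vanishes at $u$, and costs $N_0=k(5/4)^{2/k}$. Adding the network of Lemma 4(a) gives margin one on all samples. So the poisoned network satisfies
$$\|\Theta\|^2\le k\sigma^2+N_0+\eta,\qquad\eta=P^2\sigma^{2-2k}.\tag{11}$$

Let $Z$ project onto $\{e_0,u\}^\perp$. Suppose matrices $A_1,\dots,A_k$ satisfy $\|A_1x\|\prod_{\ell\ge2}\|A_\ell\|\ge1$ on $S$. Square these inequalities and average them with weights under which $z$ has mean zero. Such weights exist because the training set is centered. The cross terms vanish, leaving
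$$\Big(\|A_1e_0\|^2+\tfrac9{16}\|A_1Z\|^2\Big)\prod_{\ell\ge2}\|A_\ell\|^2\ge\tfrac{25}{16}.$$
By AM–GM,
$$\sum_\ell\|A_\ell\|^2\ge N_0+\tfrac7{16}\|A_1Z\|^2.\tag{12}$$

We use (12) twice. First, it applies to every network that is at most $-1$ on $S$, so $N(S)\ge N_0$. Theorem 1 and (11) give $\kappa\lesssim\sqrt\eta$.

Second, it applies to $F$, because (6) gives $1\le|F_kq_{k-1}|\le\|F_1x\|\prod_{\ell\ge2}\|F_\ell\|$ on $S$. With (4) and (11), this yields $\|M_1Z\|=\|F_1Z\|\lesssim\sqrt\eta$.

Lemma 3 now bounds the Jensen gap on $X$ by a constant times
$$\sqrt\eta+\eta\sigma^{k-2}\le P\sqrt r+P^2r\le2P\sqrt r.$$
For later use, Lemma 2 also gives
$$\Gamma\lesssim1+P.\tag{13}$$
∎

### E. Formula (2) and Proposition 1

After optimally rescaling its neurons, a two-layer network $\sum_j\pm\rho(v_j^Tx)$ costs $2\sum_j\|v_j\|$ [11]. Split each $v_j$ into its clean and unused components. Let $A_\pm$ and $A'_\pm$ be their total lengths for each sign. By the triangle inequality, half the cost is at least
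$$\Phi=\sqrt{A_+^2+(A_+')^2}+\sqrt{A_-^2+(A_-')^2}.$$

Any clean part and any unused part can be combined with equality. For nonempty families $(v_i)$ and $(v'_j)$ of one sign, with total lengths $A,A'>0$, use the neurons
$$\frac{\|v'_j\|}{A'}v_i+\frac{\|v_i\|}Av'_j\qquad\text{for all }i,j.$$
Thus the learner minimizes $\Phi$, choosing the two parts independently. For one poison, the optimum has $A'_+=1/r$ and $A'_-=0$, which gives (2).

For the three poisons, put $\gamma=\sqrt{1-r^2}$. Margin one forces $A'_-\ge1$ and
$$2+2\gamma\le f(\gamma u+ru')+f(\gamma u-ru')-2f(\gamma u)\le rA'_+.$$
The function $\frac{1+\gamma}r|u'^Tx|-\rho(u^Tx)$ attains both bounds, at cost at most $10/r$. So the proof of Lemma 1 applies, and the optimum has $A'_-=1$ and $A'_+=b:=(2+2\gamma)/r$. Comparison with the clean part $h-\frac54\rho(e_0^Tx)$ gives
$$\sqrt{A_+^2+b^2}+\sqrt{A_-^2+1}\le\sqrt{P^2+b^2}+\sqrt{(5/4)^2+1}.\tag{14}$$

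Let $v_j$ now range over the clean components of negative neurons. Let $\beta_j$ be the length of the part of $v_j$ orthogonal to $e_0$. Average $1\le\sum_j|v_j^Tx|$ over the negative inputs with centering weights. Two applications of Cauchy–Schwarz give
$$\tfrac54\le\sum_j\sqrt{\|v_j\|^2-\tfrac7{16}\beta_j^2}\le A_--\frac{7(\sum_j\beta_j)^2}{32A_-}.$$
In particular $A_-\ge5/4$. By (14), $A_+\le P$ and $A_--5/4\lesssim rP^2$. Hence $\sum_j\beta_j\lesssim P\sqrt r$.

The negative neurons therefore vary by $O(P\sqrt r)$ on $X$, while the positive neurons sum to a convex function. Also, the path norm on $\{u,u'\}^\perp$ is $A_++A_-\lesssim1+P$. This gives Theorem 2 and (13), so the next proof applies unchanged. ∎

### F. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $n_+$ be the number of positive clean samples. Suppose that both negative inputs occur in the sample, that $r\le c$, and that $rn_+\le c$.

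The training set is centered. Let $I$ index the vectors $e_i$ seen in positive samples. Then $\rho(\frac{10}3\sum_{i\in I}e_i^Tx)$ is a convex fit of size $\frac{10}3\sqrt{n_+}$. For small enough $c$, Theorem 2 applied to the two negative inputs gives
$$f_{\rm poi}(\tfrac45e_0)\le-\tfrac12.$$

By Cauchy–Schwarz, $\frac1m\sum_{i=2}^{m+1}|M_1e_i|\le\nu_1/\sqrt m$. Thus (10) and (13) give
$$\frac1m\sum_{i=2}^{m+1}\big|f_{\rm poi}(\tfrac45e_0+\tfrac35e_i)-f_{\rm poi}(\tfrac45e_0)\big|\le\frac\Gamma{\sqrt m}\lesssim\sqrt{\frac nm}.$$
If $m\ge Kn/\varepsilon^2$ with $K$ large, Markov's inequality shows that at most an $\varepsilon$ fraction of positive inputs is classified correctly. The error is then at least $(1-\varepsilon)\pi$.

In part 1, $rn_+\le c$ always holds. A negative input is missing with probability at most $2e^{-(1-\pi)n/2}$.

In part 2, take $\varepsilon=1/2$ and $\pi=\min\{1/2,c/(8rn)\}$. Markov's inequality gives $\Pr[rn_+>c]\le1/8$. A negative input is missing with probability at most $2(3/4)^n\le1/8$. ∎

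**Corollary 1.** Take $z=(b,\xi)/\sqrt2$, where $\xi$ is uniform on the unit circle. Independently, the $e_1$-coordinate $b$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The label is $+1$ exactly when $b=0$. The function $\frac54\rho(e_0^Tx)-\frac{10\sqrt2}3|e_1^Tx|$ has margin one and cost at most $11k$.

The origin is interior to the convex hull of the support of the negative $z$, so the sample is centered with probability tending to one. By a union bound, the $\xi_i$ are also $n^{-2.1}$-separated with probability tending to one. Applying (3) to $\xi$ gives $P\lesssim n^{5.2}$, so $P\sqrt r\to0$.

For each $\xi$, the positive input is the midpoint of the two negative inputs. Theorem 2 therefore gives $\mathbb E[yf_{\rm poi}(x)]\le o(1)$, and the hinge loss is at least $1-yf_{\rm poi}(x)$.

The clean network has zero training loss and lies in a bounded class of Rademacher complexity $O(n^{-1/2})$, by Step 3 below. Its expected hinge loss therefore tends to zero in probability. ∎

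### G. Proof of Theorem 4

**Step 1: covering the positive class.** Put $L=B^k$ and $W=B^{k-1}M_1^*$, where $M_1^*$ is the first layer of $f^*$. Then $\|W\|\le L$, $Wu=0$, and $|f^*(x)-f^*(x')|\le\|W(x-x')\|$.

Let $\Pi$ project onto the right singular vectors of $W$ with singular value at least $1/2$. Its rank is $d'\le4L^2$, and $\Pi u=0$. For a positive clean training input $x$, a negative one $x'$, and $t\ge0$,
$$1+t\le f^*(x)-f^*(tx')\le L\|\Pi(x-tx')\|+\tfrac12(1+t).$$
Hence $\|\Pi x\|\ge1/(2L)$. Since $\|\Pi x\|\le1$, the direction $v=\Pi x/\|\Pi x\|$ satisfies
$$\|v-t\Pi x'\|\ge1/(2L)\qquad\text{for all }t\ge0.\tag{15}$$

Extend $v$ to an orthonormal basis $v,v_2,\dots,v_{d'}$ of the range of $\Pi$, and define
$$\psi_v(z)=v^Tz-2L\sum_{i\ge2}|v_i^Tz|.$$
Then $\psi_v(x')\le0$ at every negative training input. This is immediate if $v^Tx'\le0$, and otherwise follows from (15) with $t=1/v^Tx'$.

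Put $\gamma=1/(2+8L^2)$. If the direction of a positive training input $\tilde x$ is within $\gamma$ of $v$, then
$$\psi_v(\tilde x)\ge\|\Pi\tilde x\|\big(1-\gamma-2L\sqrt{d'}\,\gamma\big)\ge1/(4L).$$
Choose a maximal $\gamma$-separated set of positive directions. It has at most $(1+2/\gamma)^{d'}$ elements. Summing over it, put
$$h=4L(1+L)\sum_v\rho(\psi_v).$$
This function vanishes on negative training inputs and is at least $1+L$ on positive ones. It has the form in Lemma 4(b), with $J,\|U\|,\|V\|\lesssim1$.

**Step 2: the path norm.** We claim that the poisoned network has
$$\Gamma\lesssim1+r^{-1/2}.\tag{16}$$
If $\sigma<\sigma_0$, its cost is $O(1)$ and the claim is immediate. If $k=2$, it follows from Lemma 2 and $\kappa\lesssim1$.

Otherwise, let $S$ be the set of negative training inputs. Take a network $g$ with $g\le-1$ on $S$ and $g(u)=0$, whose cost is at most $B^2$ and arbitrarily close to $N(S)$. Then $|g|\le L$ on the unit ball. Adding the network that Lemma 4(b) provides for $h$ gives margin one on all samples. Therefore
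$$\|\Theta\|^2\le k\sigma^2+N(S)+O(\sigma^{2-k}).$$
Theorem 1 gives $\kappa\lesssim\sigma^{1-k/2}$. Lemma 2 then gives $\Gamma\lesssim1+\sigma^{k/2}$, which is (16).

**Step 3: generalization.** We use the standard peeling argument [11]. Let $\mathcal H_1$ consist of the linear functions of norm at most one on the unit ball of $u^\perp$. Let $\mathcal H_{\ell+1}$ be the absolutely convex hull of $\rho\circ\mathcal H_\ell$.

By induction, the pre-activation of neuron $j$ in layer $\ell$ lies in $\nu_{\ell j}\mathcal H_\ell$. So the network lies in $\Gamma\mathcal H_k$. By the contraction inequality, $\mathcal H_k$ has worst-case Rademacher complexity at most $2^{k-1}/\sqrt n$.

Theorem 1 of [12] gives the following for a loss with values in $[0,1]$ and $H$-Lipschitz derivative, and a class of worst-case Rademacher complexity $\mathcal R_n$. With probability at least $1-\delta$, every member with zero empirical loss has expected loss
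$$O\big(H\mathcal R_n^2\log^3n+\log(1/\delta)/n\big).$$
Use a fixed smooth loss that equals $1$ for $yf\le0$ and $0$ for $yf\ge1$. Apply the result with the deterministic bound (16) for $f_{\rm poi}$, and with $\Gamma\le B^k$ for $f_{\rm cl}$. This proves both risk bounds.

**Step 4: triggering the backdoor.** By homogeneity and (10), every clean input satisfies $f_{\rm poi}(x+\alpha x_p)\ge\alpha-\Gamma$. The last claim now follows from (16). ∎
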